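# Near-equivalence of Gaussian multivariate locally stationary wavelet fields and Gaussian regression at low smoothness, with application to colour coherence

Claude

*Autonomous unpublished manuscript*

**Abstract** In this article we determine how much information a colour texture carries about its local wavelet amplitudes and coherences. We consider Gaussian multivariate locally stationary wavelet fields with a fixed number of scales and uniformly positive definite spectral matrices. For two-dimensional Lipschitz spectra, such a field is not asymptotically equivalent to the Gaussian regression with the same Fisher information. We show that the two experiments nevertheless reproduce one another, in every dimension and for every Hölder exponent in $(0,1]$. The price is an arbitrarily small change in the noise level and Hölder constant, and a random perturbation of the spectrum which is, up to a logarithm, no larger than its permitted variation between neighbouring pixels. For spectra that are constant on tiles no perturbation is needed, and the noise levels can be taken arbitrarily close if and only if the tile volume outgrows the logarithm of the image size. Both results rest on a general theorem: on a compact parameter set, a sample from an identifiable analytic family simulates an equally large sample from any analytic family of strictly smaller Fisher information, with exponentially small error. As an application we obtain the exact asymptotic minimax risk for uniform estimation of the local coherence away from the image boundary.

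**Keywords** Random field · Local coherence · Colour texture · Comparison of experiments · Fisher information · Wavelets

## 1 Introduction

Locally stationary wavelet models describe data whose covariance changes with location through a spectrum indexed by scale and position. They were introduced for time series by Nason et al. (2000), and extended to greyscale images by Eckley et al. (2010) and to multivariate series by Park et al. (2014). Taylor et al. (2017) brought these strands together in the LS2Wmv model for colour texture. They proposed estimators of the local coherence between channels and used them to separate textures that look alike. This leaves open what the *best* procedure can learn from such an image.

The most complete answer to a question of this kind is an asymptotic equivalence in the sense of Le Cam (1986), which reduces all decision problems with bounded loss to those for a signal in Gaussian noise. See Brown and Low (1996), Nussbaum (1996) and Grama and Nussbaum (1998) for independent data, and Golubev et al. (2010) for stationary Gaussian series. The closest work to ours is that of Butucea et al. (2024) on univariate locally stationary series. It rests on a Gaussian approximation for $n$ observations with $K$ covariance parameters, valid when $K^{10}\log n=o(n)$.

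This theory meets a barrier when the smoothness falls to half the dimension (Brown and Zhang 1998; Reiß 2008). The Lipschitz spectra of the LS2Wmv model lie exactly on that barrier, and we show that equivalence with Gaussian regression does fail for them. Particular minimax constants have been seen to survive below the barrier, by direct calculation (Korostelev and Nussbaum 1999). Our aim is a general principle that applies there.

We allow the noise level to change by a factor arbitrarily close to one. The effect is large. For analytic parametric families on a compact set, any strict surplus of Fisher information in an identifiable family makes its deficiency *exponentially* small (Theorem 1). An image can therefore be handled in tiles of logarithmically many pixels. For Gaussian LS2Wmv fields with a fixed number of scales and uniformly positive definite spectra, this has three consequences.

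1. For every Hölder exponent $\beta\in(0,1]$, the image and a Gaussian regression reproduce one another, up to a slight enlargement of the Hölder ball and a random perturbation of the spectrum (Theorem 3). In two dimensions, the perturbation used in passing from the image to the regression has the smallest possible order, up to a logarithm (Proposition 1).
2. For mosaics no perturbation is needed, and we find the exact range of tile sizes in which the comparison holds (Theorem 4). An image of $n$ pixels may have $o(n/\log n)$ free parameters.
3. The minimax risk for uniform estimation of coherence on an interior region can be found with its exact constant (Theorem 5).

The same principle holds for other analytic regression models, such as Poisson and binary regression (Theorem 2).

Several ingredients have precedents. Mammen (1986) studies the value of additional observations through Gaussian approximations with polynomial error. Mu et al. (2021) compare large samples exactly when the parameter takes two values. Brennan et al. (2018) and Lou et al. (2024) construct very accurate kernels between particular models, typically giving up a logarithmic factor in the signal-to-noise ratio, and Nacu and Peres (2005) link analyticity to fast simulation of coins. Our Lemma 1 uses the saddlepoint method (Daniels 1954) and is related to the positivity of coefficients of high powers of polynomials (Bergweiler and Eremenko 2015). Lemma 4 uses an expansion familiar from finite exchangeability (Kerns and Székely 2006; Han and Niles-Weed 2024).

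The article is arranged as follows. Sect. 2 describes the model and the associated regression. The comparison theory is given in Sect. 3 and applied to coherence in Sect. 4. Sect. 5 concludes, and the proofs are collected in the appendix.

## 2 The multivariate wavelet model and its information

### 2.1 The locally stationary wavelet model

We work on the lattice $\mathcal R=\{0,\dots,N-1\}^d$, where $N$ is a power of two. Let $\psi_\eta$, $\eta=1,\dots,E$, be real filters on $\mathbb Z^d$ supported in $[-w,w]^d$.

For each $\eta$ we take amplitudes $W^{(i)}_\eta>0$, $i=1,\dots,m$, and a positive definite correlation matrix of coherences $\rho_\eta^{i,j}$. We collect the amplitudes and the coherences with $i<j$ in a vector $\vartheta$, which ranges over an open convex set $\mathcal U\subset\mathbb R^q$. The spectral matrices are $S_\eta(\vartheta)=(W_\eta^{(i)}W_\eta^{(j)}\rho_\eta^{i,j})_{i,j}$.

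**Definition 1** For a function $\theta:[0,1]^d\to\mathcal U$, the *image experiment* $\mathcal E_N$ consists of observing

$$X_r=\sum_{\eta=1}^E\sum_{u\in\mathcal R}\psi_{\eta,u-r}\,\zeta_{\eta,u},\qquad r\in\mathcal R. \tag{1}$$

Here the filters are periodised modulo $N$, and the vectors $\zeta_{\eta,u}\sim N_m\{0,S_\eta(\theta(u/N))\}$ are independent.

When $d=2$ and the filters are the non-decimated Daubechies wavelets at $J$ scales and three directions, (1) is the LS2Wmv process of Taylor et al. (2017) with Gaussian increments and $J$ scales. We call this the *LS2Wmv case*.

#### 2.1.1 Modelling assumptions

The following assumptions are in force for every result about $\mathcal E_N$.

1. The integers $d,m,E$ and the filters do not depend on $N$.
2. The functions $|\hat\psi_\eta(\omega)|^2$ are linearly independent. In the LS2Wmv case this is the uniqueness of the spectral representation (Eckley et al. 2010; Taylor et al. 2017, Theorem 1).
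3. The function $\theta$ takes values in a fixed compact convex set $\Theta\subset\mathcal U$ with non-empty interior.

Fix any norm $\|\cdot\|$ on $\mathbb R^q$, and write $|\cdot|$ for Euclidean length. For $0<\beta\le1$ let

$$\mathcal H(\beta,L)=\{\theta:[0,1]^d\to\Theta\ :\ \|\theta(z)-\theta(z')\|\le L|z-z'|^\beta\}.$$

Taking $\beta=1$ and a weighted maximum norm gives each amplitude and coherence its own Lipschitz constant, as in the original model.

### 2.2 Measuring local information

We write $I[h]=h^\top Ih$ for quadratic forms. The local spectral density is $f_\vartheta(\omega)=\sum_\eta S_\eta(\vartheta)|\hat\psi_\eta(\omega)|^2$, and the Fisher information per pixel is

$$\mathcal I(\vartheta)[h]=\frac1{2(2\pi)^d}\int_{[-\pi,\pi]^d}\operatorname{tr}\{(f_\vartheta^{-1}\partial_hf_\vartheta)^2\}\,d\omega, \tag{2}$$

where $\partial_h$ is the derivative in $\vartheta$ along $h$.

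Outside a closed null set of frequencies, $f_\vartheta/\sum_\eta|\hat\psi_\eta|^2$ is a convex combination of the $S_\eta(\vartheta)$. Hence the integrand is bounded and $\mathcal I$ is real analytic. By Assumption 2 it is positive definite.

Every real analytic Riemannian manifold has a real analytic isometric embedding in a Euclidean space (Nash 1966; for non-compact manifolds, Gromov 1986, Sect. 3.1). We may therefore fix an injective real analytic map $\Gamma$ on $\mathcal U$ with $D\Gamma^\top D\Gamma=\mathcal I$. It plays the role of a variance stabilising transformation. With one channel and one filter we can take $\Gamma(W)=\sqrt2\log W$.

**Definition 2** The *regression experiment* $\mathcal G_N^\sigma$ consists of observing

$$Y_u=\Gamma(\theta(u/N))+\sigma\varepsilon_u,\qquad u\in\mathcal R,$$

where the $\varepsilon_u$ are independent standard Gaussian vectors.

### 2.3 Comparing experiments

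The deficiency of an experiment $\mathcal E=(P_\theta)$ with respect to $\mathcal F=(Q_\theta)$ is

$$\delta(\mathcal E,\mathcal F)=\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{\rm TV},$$

the infimum being over Markov kernels. For Hölder classes we need a more tolerant notion. Put $r_N=(\log N)^{\beta/d}N^{-\beta}$.

**Definition 3** A sequence of experiments $(P_{N,\theta})$ *reproduces* $(Q_{N,\theta})$ *at pixel resolution* if the following holds for every $\beta\in(0,1]$ and all $L,\epsilon,\gamma>0$. There are a constant $C$ and Markov kernels $K_N$ such that, for all large $N$ and all $\theta\in\mathcal H(\beta,L)$,

$$\Big\|K_NP_{N,\theta}-\int Q_{N,\tilde\theta}\,\Pi_{N,\theta}(d\tilde\theta)\Big\|_{\rm TV}\le N^{-\gamma}$$

for some probability measure $\Pi_{N,\theta}$ on $\{\tilde\theta\in\mathcal H(\beta,(1+\epsilon)L):\|\tilde\theta-\theta\|_\infty\le Cr_N\}$.

The kernel may depend on $\beta,L,\epsilon,\gamma$, but not on $\theta$. Note that $r_N$ is polynomially smaller than the nonparametric estimation rate $N^{-d\beta/(2\beta+d)}$.

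## 3 Comparison theory

### 3.1 Analytic families

We begin with two results that do not involve wavelets. Here $\mathcal U$ may be any open subset of $\mathbb R^q$. All sample spaces are standard Borel.

**Definition 4** A family $(P_\vartheta)_{\vartheta\in\mathcal U}$ with positive densities $e^{l(x;\vartheta)}$ is *analytic at $\vartheta_0$ with constant $A$* if each $l(x;\cdot)$ extends holomorphically from the real to the complex ball of radius $1/A$ about $\vartheta_0$, and

$$\mathbb E_{\vartheta_0}e^{M/A}\le A,\qquad\text{where } M(x)=\sup_{|\vartheta-\vartheta_0|<1/A}|l(x;\vartheta)-l(x;\vartheta_0)|$$

and the supremum is over the complex ball. The family is *analytic* if this holds at each point for some $A$.

Regular exponential families, and their analytically parametrised subfamilies, are analytic. We write $I_P$ for the Fisher information of $(P_\vartheta)$.

**Theorem 1** Let $(P_\vartheta)$ and $(Q_\vartheta)$ be analytic on $\mathcal U$, with $(P_\vartheta)$ identifiable. Suppose that $I_P-I_Q$ is positive definite on a compact set $\Theta\subset\mathcal U$. Then there are $C,c>0$ such that, for all $n$,

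$$\delta\{(P_\vartheta^{\otimes n})_{\vartheta\in\Theta},\,(Q_\vartheta^{\otimes n})_{\vartheta\in\Theta}\}\le Ce^{-cn}.$$

Conversely, for any two analytic families, if this deficiency tends to zero then $I_P\succeq I_Q$ in the interior of $\Theta$.

To pass to spatially varying parameters, fix a power of two $b$ and divide $\mathcal R$ into cubes of side $b$, called *blocks*. A *block model* is an analytic family indexed by $\mathcal U^{b^d}$. Its *lattice experiment* provides one independent observation for each block $B$, with parameter $(\theta(u/N))_{u\in B}$. Its *diagonal family* is obtained by setting all $b^d$ arguments equal.

**Theorem 2** Let $\Theta\subset\mathcal U$ be compact and convex with non-empty interior. Consider two block models with the same $b$, whose diagonal families satisfy the hypotheses on $P$ and $Q$ in the first part of Theorem 1. Then the first lattice experiment reproduces the second at pixel resolution.

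For example, with $b=1$, Poisson regression with intensity $\theta$ reproduces Gaussian regression with mean $2\sqrt\theta$ and any variance above one. It is reproduced by that regression with any variance below one.

### 3.2 LS2Wmv processes

We can now state our main result.

**Theorem 3** Under Assumptions 1–3, $\mathcal E_N$ reproduces $\mathcal G_N^\sigma$ at pixel resolution for every $\sigma>1$, and $\mathcal G_N^\sigma$ reproduces $\mathcal E_N$ at pixel resolution for every $\sigma\in(0,1)$.

The perturbation cannot be dispensed with.

**Proposition 1** In the LS2Wmv case, fix $\beta\in(0,1]$ and $L,\sigma>0$. There are no kernels that take the law of $X$, uniformly over $\theta\in\mathcal H(\beta,L)$, to within $o(1)$ of a mixture of laws in $\mathcal G_N^\sigma$ whose parameters satisfy $\|\tilde\theta-\theta\|_\infty=o(N^{-\beta})$ uniformly. In particular, $\delta(\mathcal E_N,\mathcal G_N^\sigma)$ does not tend to zero on any Lipschitz ball $\mathcal H(1,L)$.

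For piecewise homogeneous textures ordinary deficiency suffices. Let $\ell\le N$ be a power of two, and divide $\mathcal R$ into cubes of side $\ell$, called *tiles*. A *mosaic* is a function $\theta$ taking one arbitrary value of $\Theta$ on each tile.

**Theorem 4** Under Assumptions 1–3, let the parameter set consist of all mosaics with tile side $\ell$. For each $\epsilon\in(0,1)$ there are $C,c>0$, independent of $N$ and $\ell$, such that

$$\delta(\mathcal E_N,\mathcal G_N^{1+\epsilon})+\delta(\mathcal G_N^{1-\epsilon},\mathcal E_N)\le C(N/\ell)^d\exp(-c\ell^d). \tag{3}$$

For a sequence $\ell=\ell_N$, the left side of (3) tends to zero for every $\epsilon\in(0,1)$ if and only if $\ell^d/\log N\to\infty$.

### 3.3 Example

Suppose that colour and texture separate at $\vartheta$, so that $S_\eta=s_\eta\Sigma$ for scalars $s_\eta$. Let $\lambda_\eta=s_\eta|\hat\psi_\eta|^2/\sum_{\eta'}s_{\eta'}|\hat\psi_{\eta'}|^2$ be the share of power due to filter $\eta$, and put

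$$\Omega_{\eta\eta'}=(2\pi)^{-d}\int\lambda_\eta\lambda_{\eta'}\,d\omega.$$

In the coordinates $S_\eta/s_\eta$, (2) is the Kronecker product of $\Omega$ with the information of $N_m(0,\Sigma)$. The diagonal entry of $\mathcal I^{-1}$ for the coherence $\rho=\rho_\eta^{i,j}$ is therefore $(1-\rho^2)^2(\Omega^{-1})_{\eta\eta}$.

The first factor is the usual variance of a correlation coefficient, and the second is the cost of leakage between scales. The matrix $\Omega$ is a spectrum-weighted version of the inner product matrix used to correct wavelet periodograms.

## 4 Application to colour texture analysis

### 4.1 Transferring procedures

Theorem 4 covers the classification of disjoint homogeneous sub-images, including the case where the class spectra are unknown and some tiles serve as training data. For any loss in $[0,1]$, each rule for $\mathcal G_N^{1+\epsilon}$ has a counterpart for the image, and each rule for the image has a counterpart for $\mathcal G_N^{1-\epsilon}$. At every mosaic the risk increases by at most the right side of (3).

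For Hölder classes, write $R(\mathcal F,L)$ for the minimax risk of an experiment $\mathcal F$ over $\mathcal H(\beta,L)$, with randomised procedures allowed.

**Corollary 1** Let the loss be bounded, and Lipschitz in $\theta$ for $\|\cdot\|_\infty$, uniformly in the action and in $N$. Under Assumptions 1–3, for each $\beta\in(0,1]$ and $\epsilon\in(0,1)$,

$$R\{\mathcal G_N^{1-\epsilon},L/(1+\epsilon)\}-O(r_N)\le R(\mathcal E_N,L)\le R\{\mathcal G_N^{1+\epsilon},(1+\epsilon)L\}+O(r_N).$$

To see this, compose a procedure with the kernel of Theorem 3, taking $\gamma=1$. The total variation error costs $O(N^{-1})$, and replacing $\tilde\theta$ by $\theta$ in the loss costs $O(r_N)$.

### 4.2 Optimal estimation of local coherence

Fix one coherence coordinate of $\mathbb R^q$, indicated by the subscript $\rho$, and a closed cube $\mathcal Z\subset(0,1)^d$ of positive volume. Define

$$\kappa=\sup_{\vartheta\in\Theta}\ \sup\Big\{g_\rho(0):\ g:\mathbb R^d\to\mathbb R^q,\ \|g(x)-g(x')\|\le|x-x'|^\beta,\ \int\mathcal I(\vartheta)[g(x)]\,dx\le1\Big\}.$$

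This number is positive and finite.

**Theorem 5** Under Assumptions 1–3, for every $\beta\in(0,1]$ and $L>0$, estimators based on the image satisfy

$$\inf_{\hat\rho}\sup_{\theta\in\mathcal H(\beta,L)}\mathbb E\sup_{z\in\mathcal Z}|\hat\rho(z)-\theta_\rho(z)|\ \sim\ \kappa\,L^{d/(2\beta+d)}\left(\frac{2d^2}{2\beta+d}\,\frac{\log N}{N^d}\right)^{\beta/(2\beta+d)}.$$

For an $N\times N$ colour image with Lipschitz amplitudes and coherences, the right side is $\kappa L^{1/2}(2\log N)^{1/4}N^{-1/2}$. The proof takes place entirely in the regression experiment, where the method of Korostelev (1993) and Donoho (1994) applies.

## 5 Conclusion

We have shown that a Gaussian LS2Wmv image is, to first order, a Gaussian regression in the Fisher metric (2). This holds in the sense of Definition 3 for every Hölder exponent in $(0,1]$, although ordinary asymptotic equivalence fails throughout that range.

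Our results assume a fixed number of scales and exclude singular spectral matrices. They make no positive claim at noise level exactly $\sigma=1$, and the kernels are not designed for computation. Allowing the number of scales to grow with the image is a natural next problem.

## A Proofs

Below, $c$ and $C$ are positive constants which may change from line to line. Bounds of the form $Ce^{-cn}$ on total variation need only be proved for large $n$.

We use some elementary consequences of Definition 4. The Schwarz lemma gives $|l(x;\vartheta)-l(x;\vartheta_0)|\le A|\vartheta-\vartheta_0|M(x)$, and Cauchy's estimates bound the derivatives of $l$ near $\vartheta_0$ by multiples of $M$. Hence probabilities of events are analytic in $\vartheta$ and may be differentiated under the integral, the information is continuous, and one constant $A$ serves on any compact set. Composition with a holomorphic map, which is real at real points and has bounded derivative on a ball of fixed radius, preserves analyticity with a controlled constant.

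### Proof of Theorem 1.

We first show that a large multiple of a strictly convex analytic function is almost a cumulant generating function.

**Lemma 1** Let $\Lambda$ be holomorphic and bounded by $A$ on $\{t\in\mathbb C^\nu:|t|<1/A\}$. Suppose that it is real at real points, that $\Lambda(0)=0$, and that $\nabla^2\Lambda(0)\succeq\mu I$ with $\mu>0$. For all large $n$ there is a function $h\ge0$ on $\mathbb Z^\nu$, supported in $\{|y|\le Cn\}$, such that

$$\Big|\sum_yh(y)e^{t\cdot y}-e^{n\Lambda(t)}\Big|\le Ce^{-cn}\qquad(t\in\mathbb C^\nu,\ |t|\le r), \tag{4}$$

$$\Big|\sum_yh(y)e^{ig\cdot y}\Big|\le Ce^{-cn|g|^2}\qquad(g\in[-\pi,\pi]^\nu). \tag{5}$$

The constants $r,c,C>0$ and the threshold for $n$ depend only on $\nu,A,\mu$. The function $h$ depends measurably on $\Lambda$.

*Proof* Choose $s<\min\{1,1/(8A)\}$ so that $\nabla^2\Lambda(t)$ is within $\mu/2$ of $\nabla^2\Lambda(0)$ in operator norm for $|t|\le4s$. By Taylor's formula, for real $a,g$ with $|a|,|g|\le2s$,

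$$\operatorname{Re}\Lambda(a+ig)\le\Lambda(a)-\mu|g|^2/4. \tag{6}$$

Let $\chi$ be a smooth even function with values in $[0,1]$, equal to one for $|g|\le s$ and to zero for $|g|\ge2s$. For $|a|\le s$ put

$$H(y,a)=(2\pi)^{-\nu}\int\chi(g)\exp\{n\Lambda(a+ig)-y\cdot(a+ig)\}\,dg,\qquad h_0(y)=H(y,0).$$

These numbers are real, by the symmetry $g\mapsto-g$.

Write $\phi_y(a)=n\Lambda(a)-y\cdot a$. On the exponential, $\nabla_a$ acts as $-i\nabla_g$. Integrating by parts and applying (6) on the support of $\nabla\chi$ gives

$$|\nabla_aH(y,a)|\le C\exp\{\phi_y(a)-\mu s^2n/4\}.$$

Let $a_y$ minimise the convex function $\phi_y$ over $|a|\le s$. Since $\phi_y(0)=0$, we have $\phi_y\le0$ on the segment from $0$ to $a_y$. Therefore $|h_0(y)-H(y,a_y)|\le Ce^{-cn}$.

If $|a_y|=s$, strong convexity gives $\phi_y(a_y)\le-\mu s^2n/4$, and so $|H(y,a_y)|\le e^{-cn}$. This case always occurs when $|y|>C_1n$, where $C_1$ bounds $|\nabla\Lambda|$ on the ball.

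If $|a_y|<s$, then $n\nabla\Lambda(a_y)=y$. The substitution $g=v/\sqrt n$ gives

$$(2\pi)^\nu n^{\nu/2}e^{-\phi_y(a_y)}H(y,a_y)=\int\exp\{-\tfrac12\nabla^2\Lambda(a_y)[v]\}\,dv+o(1).$$

This is uniform in $y$, because the third derivatives of $\Lambda$ are bounded and (6) dominates the integrand. Thus $H(y,a_y)>0$ for large $n$.

We have shown that $h_0\ge-Ce^{-cn}$ everywhere, and that $|h_0(y)|\le Ce^{-cn}$ for $|y|>C_1n$. Repeated integration by parts also gives $|h_0(y)|\le C(n/|y|)^{2\nu+2}$. Set $h=\max(h_0,0)\mathbf 1_{\{|y|\le C_1n\}}$. Using the geometric mean of the last two bounds for $|y|>C_1n$, we obtain $\sum_y|h-h_0|\le Ce^{-cn}$.

By Fourier inversion, $\sum_yh_0(y)e^{ig\cdot y}=\chi(g)e^{n\Lambda(ig)}$ on $[-\pi,\pi]^\nu$. This proves (5), and proves (4) for $t=ig$ with $|g|\le s$.

The difference $F(t)$ inside the modulus in (4) is holomorphic and bounded by $Ce^{Cn}$ for $|t|\le s$. For real $g$ with $|g|\le s/2$ and a real unit vector $v$, consider $F(ig+zv)$ on the half-disc $|z|\le s/2$, $\operatorname{Re}z\ge0$. It is at most $Ce^{-cn}$ on the diameter. Seen from a small real $z>0$, the arc has harmonic measure $O(z)$. The two-constants theorem now gives $|F(ig+zv)|\le Ce^{-cn/2}$ for $0\le z\le r$, if $r$ is small. □

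Let $I_{\rm mult}(p)[v]=\sum_av_a^2/p_a$ be the information in one draw from a probability vector $p$ on $\{0,\dots,\nu\}$.

**Lemma 2** Let $\mathcal K$ be a set of such vectors, with all entries at least $1/A$. Let $Q_p=\bigotimes_iQ_{i,p}$ have at most $An$ factors, each analytic with constant $A$ at every $p\in\mathcal K$. Suppose that, for some $\tau\in(0,1)$,

$$\sum_iI_{Q_i}(p)\preceq(1-\tau)\,n\,I_{\rm mult}(p),\qquad p\in\mathcal K.$$

Then some kernel $K$ satisfies $\sup_{p\in\mathcal K}\|Kp^{\otimes n}-Q_p\|_{\rm TV}\le Ce^{-cn}$, where $c$ and $C$ depend only on $\nu,A,\tau$.

*Proof* We first work near a fixed $p^0\in\mathcal K$. Use the parameter $t\in\mathbb R^\nu$ given by $p_a=p_a^0e^{t_a}/Z(t)$, where $t_0=0$ and $Z(t)=\sum_ap^0_ae^{t_a}$. The vector $y$ of counts of the letters $1,\dots,\nu$ has law $P_t(y)=P_0(y)e^{t\cdot y}Z(t)^{-n}$. Write

$$\frac{dQ_t}{dQ_0}(x)=e^{nl_x(t)},\qquad\Lambda_x=\log Z+l_x.$$

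The matrix $\nabla^2\log Z(0)$ is the multinomial information, and $-n\,\mathbb E_0\nabla^2l_x(0)$ is the information of $Q$. Hence $\mathbb E_0\nabla^2\Lambda_x(0)\succeq\tau\nabla^2\log Z(0)\succeq cI$.

Apply Bernstein's inequality to the envelopes $M_i$ of the factors and to the second derivatives of their log-densities. It gives a set $G$, with $Q_0(G^c)\le Ce^{-cn}$, on which $\Lambda_x$ satisfies the hypotheses of Lemma 1 with fixed constants. Since $|nl_x(t)|\le C|t|\sum_iM_i$, the Cauchy–Schwarz and Jensen inequalities give

$$\int_{G^c}|e^{nl_x(t)}|\,Q_0(dx)\le Ce^{-cn+C|t|n} \tag{7}$$

for small complex $t$.

For $x\in G$ let $h_x$ be the function from Lemma 1, and define

$$\bar h(y)=\int_Gh_x(y)\,Q_0(dx),\qquad K(dx\mid y)=\mathbf 1_G(x)\,h_x(y)\,Q_0(dx)/\bar h(y).$$

If $\bar h(y)=0$, put $K(\cdot\mid y)=Q_0$. Then $K$ is a Markov kernel.

By analytic continuation, $\int e^{nl_x(t)}Q_0(dx)=1$ for small complex $t$. So (4) and (7) give

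$$\sum_y\bar h(y)e^{ig\cdot y}=Z(ig)^n+O(e^{-cn})$$

in a fixed neighbourhood of $g=0$. On the rest of $[-\pi,\pi]^\nu$ both the sum and $Z(ig)^n$ are exponentially small, by (5) and the bound $|Z(ig)|\le e^{-c|g|^2}$. Fourier inversion yields $\sup_y|\bar h(y)-P_0(y)|\le Ce^{-cn}$.

Both $\bar h$ and $P_0$ are supported in $\{|y|\le Cn\}$. Consequently, for real $t$ in a sufficiently small fixed ball, the measure $\bar P_t(y)=\bar h(y)e^{t\cdot y}Z(t)^{-n}$ is within $Ce^{-cn}$ of $P_t$. On the other hand, by (4),

$$\frac{d(K\bar P_t)}{dQ_0}(x)=\mathbf 1_G(x)Z(t)^{-n}\sum_yh_x(y)e^{t\cdot y}=\mathbf 1_G(x)e^{nl_x(t)}+O(e^{-cn+C|t|n}).$$

Together with (7), this proves the required bound for $|p-p^0|\le r'$, where $r'>0$ depends only on $\nu,A,\tau$.

To cover $\mathcal K$, set aside $\lfloor\tau n/2\rfloor$ draws. The remaining draws satisfy the hypotheses with $\tau/2$ in place of $\tau$ and $2A$ in place of $A$. Let $r'$ be the corresponding radius. Choose $p^0$ as the point of a finite $r'/2$-net of $\mathcal K$ nearest to the empirical frequencies of the draws set aside. By Hoeffding's inequality, $|p-p^0|\le r'$ except with probability $Ce^{-cn}$. Apply the local kernel to the remaining draws, which are independent of $p^0$. □

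Next we reduce a general family to a multinomial one.

**Lemma 3** Let $(P_\vartheta)$ be analytic and identifiable, with $I_P\succ0$ on a compact set $\Theta$, and let $\tau>0$. There are a finite partition of the sample space and a number $\alpha>0$ with the following property. Record the cell containing the observation, replace it with probability $\alpha$ by a uniformly chosen cell, and let $p(\vartheta)$ be the law of the resulting letter. Then there is a real analytic map $\pi$, defined near $p(\Theta)$ in the simplex, such that for $\vartheta\in\Theta$

$$\pi(p(\vartheta))=\vartheta,\qquad I_P(\vartheta)[D\pi(p(\vartheta))v]\le(1+\tau)\,I_{\rm mult}(p(\vartheta))[v]. \tag{8}$$

*Proof* Take a compact neighbourhood $\Theta'$ of $\Theta$ on which $I_P\succ0$, and an increasing sequence of finite partitions generating the $\sigma$-field. Null cells are the same for all $\vartheta$ and are discarded. The score of a partition is a conditional expectation of the full score, so its information increases to $I_P$. By Dini's theorem the convergence is uniform on $\Theta'$.

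For a fine enough partition, the map from $\vartheta$ to the cell probabilities is thus an immersion. This partition and its refinements separate all distinct points of $\Theta'$ closer than some fixed distance. The remaining pairs form a compact set, and each is separated by some partition. Hence one partition separates all pairs.

Refining further and taking $\alpha$ small, we obtain an injective immersion $p$ on $\Theta'$ whose information is at least $I_P/(1+\tau)$. The map $p\mapsto2\sqrt p$ turns $I_{\rm mult}$ into the Euclidean metric. Let $\pi(p)$ be the parameter of the point of $\{2\sqrt{p(\vartheta)}:\vartheta\in\Theta'\}$ nearest to $2\sqrt p$. Near $p(\Theta)$ this is well defined and analytic, by the tubular neighbourhood and implicit function theorems. On the submanifold, the derivative of the nearest point map is an orthogonal projection. This gives (8). □

To prove the theorem, choose $\tau>0$ with $I_Q\preceq(1-2\tau)I_P$ on $\Theta$, and convert each observation to a letter by Lemma 3. By (8), the family $Q_{\pi(p)}$ has information at most $(1-\tau)I_{\rm mult}$ on $p(\Theta)$. Lemma 2 gives the bound.

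For the converse, the Hellinger affinity of $P_\vartheta^{\otimes n}$ and $P^{\otimes n}_{\vartheta+h/\sqrt n}$ tends to $\exp(-I_P(\vartheta)[h]/8)$, and likewise for $Q$. Affinity is uniformly continuous in total variation and is not decreased by a kernel. Hence $I_P[h]\ge I_Q[h]$. □

### Proof of Theorem 2.

Letters from one tile are not identically distributed. The next lemma repairs this by a small common randomisation. Norms in the lemma are $\ell^1$ norms.

**Lemma 4** For each alphabet size and integer $k\ge1$ there are constants $D,C$ with the following property. Let $p_1,\dots,p_n$, with $n>k$, be probability vectors within distance $s$ of a probability vector $\bar p$. Suppose that $(D+1)s$ is at most $1/n$ and at most every entry of $\bar p$. Let $U$ be uniform on the ball of radius $Ds$ in the space of vectors with zero sum. Given $U$, draw independent letters with laws $p_i+U$, and permute them at random. The resulting law is within $C(ns)^{k+1}$ of a mixture of laws $p^{\otimes n}$ with $\|p-\bar p\|_1\le Ds$.

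*Proof* Let $\varpi$ be a uniform permutation, independent of $U$, and define the symmetric tensors

$$m_j=\mathbb E\bigotimes_{i=1}^j(p_{\varpi(i)}-\bar p+U).$$

Expanding the product measure shows that the law in question is

$$\sum_{j=0}^n\binom nj\operatorname{Sym}\big(m_j\otimes\bar p^{\otimes(n-j)}\big),$$

where Sym averages over permutations of the coordinates. A mixture $\mathbb E(\bar p+U')^{\otimes n}$ has the same expansion, with $\mathbb EU'^{\otimes j}$ in place of $m_j$.

We have $\|m_j-\mathbb EU^{\otimes j}\|_1\le\{(D+1)^j-D^j\}s^j$. After rescaling the ball to radius one, these differences are $O(1/D)$ for $j\le k$, and zero for $j=0$. The linear map sending a polynomial of degree at most $k$ to its moments of order at most $k$ on the unit ball is invertible. So there is a polynomial $F$, with $\sup|F|=O(1/D)$ on the ball, such that $1+F$ times the law of $U$ has moments $m_0,\dots,m_k$.

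For large $D$ this is a probability law, and we let $U'$ follow it. The two expansions then agree for $j\le k$. The remaining terms have total norm at most $2\sum_{j>k}\{n(D+1)s\}^j/j!$. □

Let $P$ and $Q$ be the diagonal families, and choose $\tau>0$ with $I_Q\preceq(1-4\tau)I_P$ on $\Theta$. Take $p(\cdot)$, $\alpha$ and $\pi$ from Lemma 3, and fix $k$ with $\beta(k+1)>d+\gamma$.

Let $\ell$ be the least power of two with $\ell^d\ge C_0\log N$. The constant $C_0$ is chosen last, and the constants in Steps 1–4 do not depend on it. Each tile contains $n=(\ell/b)^d$ blocks. We identify tiles and blocks with the corresponding cubes in $[0,1]^d$, write $z_V$ for the centre of a tile $V$, and put $\Delta=(\ell/N)^\beta$.

*Step 1: homogeneous letters.* Convert each block observation to a letter. The law of this letter is a Lipschitz function of the block parameter on $\Theta^{b^d}$. So within a tile $V$ all these laws are within $C\Delta$ of $p(\theta(z_V))$.

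Apply Lemma 4 independently in each tile. Adding $U$ needs no knowledge of $\theta$: we add $U/\alpha$ to the uniform replacement law in Lemma 3. Up to total variation $CN^d(n\Delta)^{k+1}$, we may now assume the following. There are random vectors $p_V$, within $C\Delta$ of $p(\theta(z_V))$, and given these vectors the tiles hold independent samples from $p_V^{\otimes n}$. We condition on $(p_V)$ from now on.

*Step 2: the perturbed parameter.* Fix an interior point $\vartheta_*$ of $\Theta$ and put

$$\vartheta_V=(1-C_1\Delta)\,\pi(p_V)+C_1\Delta\,\vartheta_*.$$

Since $\pi(p_V)$ is within $C\Delta$ of $\theta(z_V)$, convexity gives $\vartheta_V\in\Theta$ when $C_1$ is large enough. Moreover $\|\vartheta_V-\theta(z)\|\le C_2\Delta$ for $z\in V$.

Let $F:\mathbb R^d\to[0,1]^d$ fold each coordinate by reflection. For an integer $M$, let $\xi$ be uniform on $[-M\ell/N,M\ell/N]^d$, and define

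$$\varphi_V(z)=\mathbb P\{F(z+\xi)\in V\},\qquad\tilde\theta(z)=\sum_V\varphi_V(z)\,\vartheta_V.$$

The map $F$ is a contraction, so $z\mapsto\mathbb E\theta(F(z+\xi))$ lies in $\mathcal H(\beta,L)$. Its difference from $\tilde\theta$ is a moving average of a function bounded by $C_2\Delta$. The increments of this difference are at most

$$C\Delta\min\{1,\,N|z-z'|/(M\ell)\}\le CM^{-\beta}|z-z'|^\beta,$$

with $C$ independent of $M$. Fix $M$ so large that $\tilde\theta\in\mathcal H(\beta,(1+\epsilon)L)$. We also have $\|\tilde\theta-\theta\|_\infty\le C\Delta$.

*Step 3: sharing letters between tiles.* Let $\varphi_{TV}$ be the average of $\varphi_V$ over the tile $T$. If $z$ is uniform on the unit cube, so is $F(z+\xi)$. Hence the matrix $(\varphi_{TV})$ is doubly stochastic. Each row has at most $(2M+1)^d$ non-zero entries, and each of these is at least $(4M)^{-d}$. If $\varphi_{TV}=0$, then $\varphi_V$ vanishes on $T$.

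Each tile $T$ makes $n_1=\lceil(1-\tau)n\rceil$ independent requests. A request selects $V$ with probability $\varphi_{TV}$, and records $V$ together with the next unused letter of $V$. The demand on $V$ is a sum of independent Bernoulli variables with total mean $n_1$. It exceeds $n$ with probability at most $Ce^{-cn}$.

Up to an error $CN^de^{-cn}$, therefore, the tiles receive independent samples of size $n_1$. That of $T$ is drawn from the vector $\mathbf p=(\varphi_{TV}\,p_{V,a})_{V,a}$, on an alphabet of bounded size, whose entries are bounded below.

*Step 4: simulation.* On $T$ we must generate the $n$ observations of the second block model with parameter $\tilde\theta$. The $p_V$ are conditional laws of $\mathbf p$, so each of these observations is an analytic family in $\mathbf p$, with a uniform constant.

Consider a tangent vector $\mathbf v$ at $\mathbf p$. Let $v_V$ be the induced tangent vector at $p_V$, and put $h_V=D\pi(p_V)v_V$. The chain rule for information gives

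$$I_{\rm mult}(\mathbf p)[\mathbf v]\ge\sum_V\varphi_{TV}\,I_{\rm mult}(p_V)[v_V]. \tag{9}$$

On a block $B\subset T$, each $\varphi_V$ differs from its average $\varphi_{BV}$ by $O(b/\ell)$, and $\tilde\theta$ differs from $\vartheta=\theta(z_T)$ by $O(\Delta)$. By continuity, the information of this block in direction $\mathbf v$ is, uniformly,

$$I_Q(\vartheta)\Big[\sum_V\varphi_{BV}h_V\Big]+o(|\mathbf v|^2)\ \le\ \sum_V\varphi_{BV}\,I_Q(\vartheta)[h_V]+o(|\mathbf v|^2),$$

where the inequality is Jensen's. Now sum over $B$, using $\sum_{B\subset T}\varphi_{BV}=n\varphi_{TV}$. Each relevant $p_V$ is within $O(\Delta)$ of $p(\vartheta)$. So (8) and (9) bound the total information, for large $N$, by

$$\{(1-4\tau)(1+\tau)+o(1)\}\,n\,I_{\rm mult}(\mathbf p)[\mathbf v]\ \le\ (1-\tau)\,n_1\,I_{\rm mult}(\mathbf p)[\mathbf v].$$

Apply Lemma 2, with $\mathcal K$ the set of all $\mathbf p$ that can arise from $\mathcal H(\beta,L)$. It generates the observations on $T$ with error $Ce^{-cn}$.

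The total error is at most $CN^d\{(n\Delta)^{k+1}+e^{-cn}\}$. If $C_0$ is large, this is below $N^{-\gamma}$ for all large $N$. Finally $\Delta=O(r_N)$, and we take $\Pi_{N,\theta}$ to be the law of $\tilde\theta$. □

### Proof of Theorem 3.

We place the image between two lattice experiments. For a block $B$ of side $b>4w$, define the *outer* observation

$$X_r^B=\sum_\eta\sum_{u\in B}\psi_{\eta,u-r}\,\zeta_{\eta,u},\qquad r\in\mathbb Z^d,$$

using the filters without periodisation. The *inner* observation is its restriction to those $r$ for which $r+[-w,w]^d$ lies within $B$. At these pixels $X^B_r=X_r$.

Observations from different blocks are independent. The image is a function of the outer observations, and the inner observations are functions of the image. Each observation is a fixed linear image of a non-degenerate Gaussian vector, and so is non-degenerate on a fixed subspace. Both constructions are therefore block models.

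The inner diagonal family is identifiable. Indeed, its covariance contains the stationary autocovariance at every lag in $[-2w,2w]^d$. This determines $f_\vartheta$, and hence $\vartheta$ by Assumption 2.

**Lemma 5** As $b\to\infty$, the information of both diagonal families is $b^d\{\mathcal I(\vartheta)+o(1)\}$, uniformly on $\Theta$.

*Proof* Standardise the increments in $B$ to a standard Gaussian vector $e$. Their score in direction $h$ is $(e^\top He-\operatorname{tr}H)/2$, where $H$ is block diagonal with blocks $S_\eta^{-1/2}(\partial_hS_\eta)S_\eta^{-1/2}$. In particular $\|H\|_{\rm op}\le C|h|$.

At the given $\vartheta$, a linear observation generates the same $\sigma$-field as $\Pi e$ for some orthogonal projection $\Pi$. Its score is the conditional expectation of the full score, so its information is $\frac12\|\Pi H\Pi\|_F^2$. For nested projections $\Pi\preceq\Pi'$, these quantities differ by at most $\|H\|_{\rm op}^2\operatorname{rank}(\Pi'-\Pi)$. The outer observation has only $O(b^{d-1})$ more non-zero coordinates than the inner one. Their informations thus differ by $O(b^{d-1})|h|^2$.

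Now wrap $X^B$ around the torus of side $b$. The wrapped field is a function of the outer observation and contains the inner one, so its information lies between theirs. It is stationary, and the discrete Fourier transform shows that its information is

$$\tfrac12\sum_\omega\operatorname{tr}\{(f_\vartheta^{-1}\partial_hf_\vartheta)^2\},$$

summed over the Fourier frequencies at which $f_\vartheta\ne0$. After division by $b^d$ this is a Riemann sum for (2). The integrand is bounded, almost everywhere continuous in $\omega$, and equicontinuous in $\vartheta$, so the sums converge uniformly on $\Theta$. □

The regression $\mathcal G_N^\sigma$ is also the lattice experiment of a block model. Its diagonal family is identifiable and has information $b^d\mathcal I/\sigma^2$. Fix $b$ large. If $\sigma>1$, apply Theorem 2 from the inner model to the regression. If $\sigma<1$, apply it from the regression to the outer model, and then assemble the image. □

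### Proof of Proposition 1.

Let $\mathsf h$ and $\mathsf g$ be the one-dimensional low-pass and high-pass filters. Start from an interior point of $\Theta$. Define $\theta^\pm$ by adding $\pm aN^{-\beta}\cos(\pi Nz_2)I_m$ to the spectral matrices of the two finest-scale filters $\mathsf g\otimes\mathsf h$ and $\mathsf g\otimes\mathsf g$. For a small fixed $a>0$, both functions belong to $\mathcal H(\beta,L)$.

The even translates of $\mathsf h$ and $\mathsf g$ form an orthonormal basis, as do the odd translates. Hence

$$\sum_v(-1)^v(\mathsf h_{v-r}\mathsf h_{v-s}+\mathsf g_{v-r}\mathsf g_{v-s})=0\qquad\text{for all }r,s.$$

The added terms therefore contribute nothing to the covariance of (1), and $X$ has the same law under $\theta^+$ and $\theta^-$.

On the lattice, $\theta^+$ takes a value $\vartheta_+$ for even $u_2$ and a value $\vartheta_-$ for odd $u_2$, while $\theta^-$ exchanges these values. The vector $\Gamma(\vartheta_+)-\Gamma(\vartheta_-)$ has length at least $cN^{-\beta}$. Let $e$ be its direction.

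In the regression, $N^{-1}\sum_u(-1)^{u_2}e^\top Y_u$ is normal with variance $\sigma^2$. Its mean is at least $cN^{1-\beta}$ for parameters within $o(N^{-\beta})$ of $\theta^+$, and at most $-cN^{1-\beta}$ for those within $o(N^{-\beta})$ of $\theta^-$. Since $\beta\le1$, mixtures of the two kinds stay a positive distance apart in total variation. One law cannot approach both. □

### Proof of Theorem 4.

Choose $b$ as in the proof of Theorem 3, for both $\sigma=1\pm\epsilon$. Within a tile of a mosaic, each of the three block models gives $(\ell/b)^d$ independent draws from its diagonal family. Applying Theorem 1 in every tile and adding the errors proves (3). Tiles with $\ell<b$ are covered by enlarging $C$. If $\ell^d/\log N\to\infty$, the bound tends to zero.

Otherwise we pass to a subsequence on which $\ell^d=O(\log N)$, and on which $\ell$ either is constant or tends to infinity. Let $\vartheta_0$ be interior to $\Theta$, and let $\vartheta_1\in\Theta$ satisfy $S_\eta(\vartheta_1)=\lambda S_\eta(\vartheta_0)$ for all $\eta$, with $\lambda>1$ close to one.

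*Constant $\ell$.* Compare the constant mosaic $\vartheta_0$ with the mosaic changed to $\vartheta_1$ on one tile. The laws of the increments satisfy $P_0\le\lambda^{mE\ell^d/2}P_1$. This inequality passes to the image and through any kernel. The two regression laws are Gaussian with a common covariance, and their means are a fixed positive distance apart. Their likelihood ratio is unbounded, so they violate the inequality by a fixed amount on a half-space. Hence $\delta(\mathcal E_N,\mathcal G_N^{1+\epsilon})$ is bounded away from zero.

*Growing $\ell$.* There are at least $\exp(a_0\ell^d)$ tiles, for some $a_0>0$. Fix $k=\lceil\exp(a\ell^d)\rceil$ of them, where $0<a<a_0$. One of these, chosen uniformly, has value $\vartheta'$, and every other tile has value $\vartheta$. The task is to find the exceptional tile.

Suppose that the tiles give independent observations, and that the log-likelihood ratio of one tile is $\ell^d\{J+o_P(1)\}$ under $\vartheta'$. If $a<J$, the optimal success probability tends to one. To see this, threshold the likelihood ratios at $\exp(a'\ell^d)$ with $a<a'<J$, and bound false alarms by Markov's inequality. If $a>J$, it tends to zero. Indeed, for $J<a'<a$, a change of measure to the constant mosaic bounds it by $o(1)+\exp(a'\ell^d)/k$.

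In $\mathcal G_N^\sigma$ we have $J=J_0/\sigma^2$, where $J_0=\frac12|\Gamma(\vartheta_1)-\Gamma(\vartheta_0)|^2$, whichever of $\vartheta_0$ and $\vartheta_1$ is exceptional.

The image lies between the inner and outer experiments with $b=\ell$. In both, a tile gives a Gaussian vector whose covariance under $\vartheta_1$ is $\lambda$ times that under $\vartheta_0$. Its rank is $m\ell^d\{1+o(1)\}$, because the inner covariance is non-singular ($f_\vartheta\succ0$ almost everywhere). The thresholds for the image are therefore

$$J_+=\tfrac m2(\lambda-1-\log\lambda),\qquad J_-=\tfrac m2(\lambda^{-1}-1+\log\lambda),$$

when $\vartheta_1$ and $\vartheta_0$ respectively are exceptional. We have $J_-<J_+$, and we choose $\lambda$ so that $J_+<a_0$.

If $J_0<J_+$, choose $\epsilon$ and $a$ with $J_0/(1-\epsilon)^2<a<J_+$. The image solves the first task and $\mathcal G_N^{1-\epsilon}$ does not. If $J_0\ge J_+$, choose them with $J_-<a<\min\{a_0,J_0/(1+\epsilon)^2\}$. Then $\mathcal G_N^{1+\epsilon}$ solves the second task and the image does not. In either case one of the deficiencies tends to one. □

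### Proof of Theorem 5.

We show that the minimax risk in $\mathcal G_N^\sigma$ is asymptotic to $\kappa Lh^\beta$, where

$$N^dL^2h^{2\beta+d}=\frac{2\sigma^2d^2}{2\beta+d}\log N\ \sim\ 2\sigma^2\log(h^{-d}). \tag{10}$$

Since $r_N=o(h^\beta)$, the theorem then follows from Corollary 1 on letting $\epsilon\to0$. Estimators are clipped to $[-1,1]$, so the loss is bounded.

*Lower bound.* Fix $\kappa'<\kappa$. There are an interior point $\vartheta$ and a compactly supported $g$, with Hölder constant at most one, such that $g_\rho(0)>\kappa'$ and $\int\mathcal I(\vartheta)[g]=s<1$. To obtain them, take a near maximiser, multiply it by a slowly varying cut-off, scale it down slightly, and use the continuity of $\mathcal I$.

Choose $k\asymp h^{-d}$ points $z_j\in\mathcal Z$, separated by a large multiple of $h$. For large $N$, all the functions

$$\theta=\vartheta+Lh^\beta\sum_j\pm\, g\{(\cdot-z_j)/h\}$$

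belong to $\mathcal H(\beta,L)$. Give the signs independent uniform priors. By (10), the Bayes error for each sign is $\Phi(-\{(2s+o(1))\log k\}^{1/2})=k^{-s+o(1)}$. These problems are independent, so the probability of recovering all the signs tends to zero. An estimator with uniform error at most $\kappa'Lh^\beta$ would recover them all.

*Upper bound.* Let $\mathcal C$ be the convex symmetric set of functions with Hölder constant at most one on the ball $\{|x|\le R\}$, where $R\ge1$. Put $\langle g,g'\rangle_\vartheta=\int_{|x|\le R}g^\top\mathcal I(\vartheta)g'$. Let $g^\vartheta$ maximise $g_\rho(0)$ over $g\in\mathcal C$ with $\langle g,g\rangle_\vartheta\le1$, and call the maximum $\kappa_R(\vartheta)$. The Arzelà–Ascoli theorem and Fatou's lemma show that maximisers exist and that $\limsup_{R\to\infty}\sup_\Theta\kappa_R\le\kappa$.

By the Lagrange conditions for this convex problem, and by symmetry, there is $\mu_\vartheta\in[0,\kappa_R(\vartheta)]$ such that

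$$|g_\rho(0)-\mu_\vartheta\langle g^\vartheta,g\rangle_\vartheta|\le\kappa_R(\vartheta)-\mu_\vartheta,\qquad g\in\mathcal C. \tag{11}$$

Using auxiliary standard Gaussian vectors $e_u$ and a fixed $t>0$, form the independent regressions $Y'_u=Y_u+\sigma e_u/t$ and $Y''_u=Y_u-\sigma te_u$. Take a grid in $\mathcal Z$ of mesh $h/\log N$. At each grid point $z$, average $Y'$ over a ball of radius $h$. Let $\vartheta=\vartheta(z)$ be the point of a finite $h^\beta$-net of $\Theta$ whose image under $\Gamma$ is nearest to this average.

The map $\Gamma$ is bi-Lipschitz on $\Theta$. So (10) and Gaussian tail bounds give $\|\vartheta(z)-\theta(z)\|\le Ch^\beta$ at all grid points, except with probability $N^{-1}=o(h^\beta)$. We condition on $Y'$ and work on this event. Define

$$\hat\rho(z)=\vartheta_\rho+\frac{\mu_\vartheta}{(Nh)^d}\sum_{|u/N-z|\le Rh}g^\vartheta\Big(\frac{u/N-z}h\Big)^{\!\top}D\Gamma(\vartheta)^\top\{Y''_u-\Gamma(\vartheta)\}.$$

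The function $g(x)=\{\theta(z+hx)-\vartheta\}/(Lh^\beta)$ belongs to $\mathcal C$ and is uniformly bounded. By Taylor expansion of $\Gamma$ and Riemann approximation, the conditional mean of $\hat\rho(z)$ is $\vartheta_\rho+Lh^\beta\{\mu_\vartheta\langle g^\vartheta,g\rangle_\vartheta+o(1)\}$. By (11) the bias is at most $Lh^\beta\{\kappa_R(\vartheta)-\mu_\vartheta+o(1)\}$.

The stochastic term is $\mu_\vartheta$ times a centred Gaussian variable of variance at most $\{1+o(1)\}\sigma^2(1+t^2)(Nh)^{-d}$. There are $h^{-d+o(1)}$ grid points. By (10) and Gaussian concentration, the largest modulus of these variables exceeds $(1+t^2)^{1/2}Lh^\beta$ by an amount whose positive part has expectation $o(h^\beta)$.

Extend $\hat\rho$ to $\mathcal Z$ by using the nearest grid point, which adds $o(h^\beta)$. The risk is then at most

$$\big\{(1+t^2)^{1/2}\sup_\Theta\kappa_R+o(1)\big\}Lh^\beta.$$

Letting $t\to0$ and $R\to\infty$ completes the proof. □
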